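# A sharp learning parameter threshold for a self-adaptive evolution strategy with constant population size on separable multimodal functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive $(\mu/\mu_I,\lambda)$ Evolution Strategy (ES) is analyzed on multimodal functions $f(\mathbf y)=\sum_{i=1}^N h(y_i)$, where $h$ is a parabola plus a generic smooth perturbation with bounded derivatives. The Rastrigin function is an example. The population is fixed with $\mu\le\lambda/2$, and the learning parameter is $\tau=N^{-a/2}$ with $a>1$. The run starts from a typical point at distance of order $\sqrt N$ from the optimizer, with mutation strength of order $1/\sqrt N$, and is followed for polynomially many generations. It is proven that, as $N\to\infty$, the probability of locating the global optimizer tends to one for $a>\gamma$ and to zero for $a<\gamma$. Here $\gamma$ is an explicit ratio of a barrier height to a local minimum value of $h$. Above the threshold, distance $1/N$ is reached with $O(N^a\ln N)$ evaluations. Below it, the residual fitness is $N^{(\gamma-a)/(\gamma-1)+o(1)}$. In particular, one parent and two offspring suffice to optimize the standard Rastrigin function in polynomial time.

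*Keywords:* Evolution strategy, Self-adaptation, Global optimization, Rastrigin function, Simulated annealing

## 1. Introduction

Evolution Strategies (ES) often locate the global optimizer of functions with exponentially many local minima, and it is not well understood why. Omeradzic and Beyer [10] approached this question by deriving progress rates of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function. They named the success probability $P_S$ and the computational complexity as the quantities of real interest, and self-adaptation and random fluctuations as the missing ingredients.

Experiments [6] and approximate models [10, 11, 14] attribute global search to large populations. The model in [14] predicts that the population has to grow like $\sqrt N\ln N$ with the dimensionality $N$. The influence of the learning parameter $\tau$ was modeled in [12], again for large populations. Rigorous analyses of step-size adaptive ES mostly concern unimodal functions, e.g. [1], or the vicinity of one local minimizer [5].

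It will be shown here that the population does not have to grow at all if $\tau$ is small enough, and the critical exponent of $\tau$ will be determined. The functions considered are

$$f(\mathbf y)=\sum_{i=1}^N h(y_i),\tag{1}$$

where $h$ is fixed and satisfies the following conditions.

- **(H1)** $h$ is smooth, and $h'(y)-2y$ and each of its derivatives are bounded.
- **(H2)** $h(0)=0<h(y)$ for $y\ne0$. All critical points are nondegenerate, and $0$ is not the only local minimizer.
- **(H3)** Between any two local minimizers of equal value there is one of smaller value.

No favorable global structure is required. For example, $0$ may lie in a narrow well far from the vertex of the surrounding parabola. The decisive quantity is

$$\gamma:=\max_{y\ne0}\frac{\bar h(y)}{h(y)},\qquad \bar h(y):=\max_{0\le t\le1}h(ty).\tag{2}$$

The ratio equals one near $0$ and near infinity, and $\bar h$ is locally constant where the ratio exceeds one. Hence $\gamma>1$ is attained at a local minimizer.

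The Rastrigin function has $h(y)=y^2+A(1-\cos\alpha y)$. A degenerate critical point requires $A\alpha^2=2\sqrt{1+x^2}$ with $\tan x=x$. Outside this discrete set, every multimodal instance satisfies (H1)–(H3). Indeed, each period contains one interval of convexity, and a shift by one period towards the origin lowers $h$, so the local minimum values increase strictly with $|y|$. For $\alpha=2\pi$, both $A=1$ (used in [10]) and $A=10$ are covered, with $\gamma\approx2.379$ and $\gamma\approx20.35$, respectively.

The strategy is the standard self-adaptive ES in Algorithm 1. The subscript $m;\lambda$ refers to the $m$-th best offspring.

> **Algorithm 1** $(\mu/\mu_I,\lambda)$-$\sigma$SA-ES.
>
> **for** $g=0,1,2,\dots$ **do**
>
> 1. Draw independent $\xi_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I)$ for $l=1,\dots,\lambda$.
> 2. Set $\tilde\sigma_l\leftarrow\sigma^{(g)}\mathrm e^{\tau\xi_l}$ and $\tilde{\mathbf y}_l\leftarrow\mathbf y^{(g)}+\tilde\sigma_l\mathbf z_l$.
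> 3. Sort the offspring by ascending $f(\tilde{\mathbf y}_l)$.
> 4. Set $\mathbf y^{(g+1)}\leftarrow\frac1\mu\sum_{m=1}^\mu\tilde{\mathbf y}_{m;\lambda}$ and $\sigma^{(g+1)}\leftarrow\frac1\mu\sum_{m=1}^\mu\tilde\sigma_{m;\lambda}$.

Throughout, $\mu$, $\lambda$, $a$, and $K$ are constants with

$$1\le\mu\le\lambda/2,\qquad \tau=N^{-a/2},\qquad 1<a<K,\tag{3}$$

and the run is followed for $N^K$ generations. The initial state satisfies, for some constant $K_0$,

$$\frac1{K_0}\le\sigma^{(0)}\sqrt N\le K_0,\qquad \|\nabla f(\mathbf y^{(0)})\|\ge\frac{\sqrt N}{K_0},\qquad \frac1N\sum_{i=1}^N\mathrm e^{(y_i^{(0)})^2/K_0}\le2.\tag{4}$$

The conditions on $\mathbf y^{(0)}$ hold with probability tending to one for a uniform point in a fixed cube, or on a sphere of radius proportional to $\sqrt N$ as in [10]. By the invariances of the ES, the results carry over to shifted, rotated, and strictly increasingly transformed versions of (1), with (4) read in the separating coordinates.

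Let $\mathbf y^\dagger$ be the local minimizer of $f$ nearest to the last parent, and let $P_S:=\Pr[\mathbf y^\dagger=\mathbf 0]$. Under (H1)–(H3), (3), and (4), two results are obtained. Theorem 1 shows that, with probability tending to one, the ES approaches $\mathbf y^\dagger$ at an explicit linear rate of order $\tau^2$. Theorem 2 shows that

$$P_S\to1\quad\text{for }a>\gamma,\qquad P_S\to0\quad\text{for }1<a<\gamma,$$

and it gives the exponent of $f(\mathbf y^\dagger)$ in the second case. The threshold is the same for all populations allowed by (3).

The reason is that the ES performs simulated annealing. In the progress rates of [10], all components share one normalizing factor, the standard deviation $D_Q$ of the quality gain. Reading the gain term as a drift and the loss term $\sigma^2/\mu$ as a diffusion suggests that all components move in the potential $h$ at a common temperature proportional to $D_Q/\mu$. It turns out that self-adaptation lowers this temperature slowly.

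Several parts of this picture have predecessors. A Langevin description of mutation and selection for small mutations is given in [15]. Langevin dynamics with gradient access, at a prescribed temperature of order $1/\ln N$, is known to optimize rotated separable functions in polynomial time [7]; see also [13]. The quantity $\gamma-1$ is Catoni's difficulty of an annealing problem [4], and the corresponding power law for the residual energy goes back to Huse and Fisher [8]. These annealing results do not apply to the ES, whose temperature is random and depends on all components and on $\sigma$. The main task is to control this temperature for polynomially long times, accurately enough to follow every single component.

The paper is organized as follows. Section 2 derives the local performance measures with error bounds. Section 3 turns them into evolution equations and proves component equipartition. Section 4 treats the mutation strength and Sec. 5 the transitions between local attractors. The threshold is proven in Sec. 6, and Sec. 7 concludes.

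## 2. Local performance measures and self-adaptation response

Let $\ell:=\ln N$ and $\nu:=\min(1,a-1)/10$, with $N$ large. Positive constants $c,C$ do not depend on $N$ and may change from line to line, and $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. "Whp" means with probability tending to one. The change over one generation is denoted by $\Delta$, and its moments are conditional on the current state. Component averages are written $\langle\phi\rangle:=\frac1N\sum_i\phi(y_i)$.

With the ascending standard normal order statistics $Z_{m:\lambda}$, define

$$c_*:=-\frac1\mu\sum_{m=1}^\mu\mathrm E[Z_{m:\lambda}],\quad e_*:=\frac1\mu\sum_{m=1}^\mu\mathrm E[Z_{m:\lambda}^2]-1,\quad \Gamma:=2\mu c_*^2,\quad \beta:=\Gamma-e_*-\frac{\mu-1}{2\mu}.\tag{5}$$

Here $c_*$ is the progress coefficient $c_{\mu/\mu,\lambda}$ of [2]. For the $(1,2)$-ES one has $\beta=2/\pi$. Further, let $\Pi(p):=\sum_{j<\mu}\binom{\lambda-1}{j}p^j(1-p)^{\lambda-1-j}$ and $w_0:=\Pi\circ\Phi$, where $\Phi$ is the standard normal distribution function. For standard normal $Z$,

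$$\tfrac\lambda\mu\mathrm E[w_0(Z)]=1,\qquad \tfrac\lambda\mu\mathrm E[Zw_0(Z)]=-c_*,\qquad \tfrac\lambda\mu\mathrm E[(Z^2-1)w_0(Z)]=e_*.\tag{6}$$

**Lemma 1.** *If $1\le\mu\le\lambda/2$, then $\beta>0$.*

**Proof.** The function $w_0$ is the survival function of a normal order statistic and is therefore log-concave. By the Brascamp–Lieb inequality [3], a probability density that is a log-concave multiple of the standard normal density has variance at most one. With (6) this gives $e_*\le c_*^2$. Taking the smaller member of each of $\mu$ disjoint pairs shows $c_*\ge1/\sqrt\pi$. Hence $\beta\ge(2\mu-1)/\pi-(\mu-1)/(2\mu)>0$. □

The state will be described by

$$s:=\frac{\sigma\sqrt N}{2\mu c_*},\qquad X:=\ln s,\qquad r:=\frac{\langle h'^2\rangle^{1/2}}{s},\qquad T:=rs^2=\frac{\sigma\|\nabla f\|}{2\mu c_*}.\tag{7}$$

The quantity $T$ will be the temperature. Given constants $0<r_0<r_1$, to be fixed in Sec. 3, a state is *admissible* if $r_0\le r\le r_1$, $s\le\ell$, and $\max_i|h'(y_i)|\le s\ell$.

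**Proposition 1.** *Uniformly over admissible states and over $i$,*

$$\mathrm E[\Delta y_i]=-\frac\Gamma N\Big(\frac{h'(y_i)}r+O(sN^{-1/3})\Big),\qquad \mathrm E[(\Delta y_i)^2]=\frac{2\Gamma}Ns^2\big(1+O(N^{-1/3})\big),\tag{8}$$

$$\mathrm E[\Delta X]=\tau^2\Big(-\beta+\Gamma\Big(1-\frac{\langle h''\rangle}r\Big)+o(1)\Big),\qquad \mathrm E[(\Delta X)^2]=\tau^2\Big(\frac1\mu+o(1)\Big).\tag{9}$$

**Proof.** Write $U\approx U'$ if $\|U-U'\|_{L^p}\le N^{-1/2+o(1)}$ for every $p<\infty$. Let $G:=\|\nabla f(\mathbf y)\|$ and $\mathbf e:=\nabla f(\mathbf y)/G$. Admissibility gives $G\asymp\sigma N$, $\sigma=\tilde O(N^{-1/2})$, and $e_i=\tilde O(N^{-1/2})$. For one offspring, put $Z:=\mathbf e\cdot\mathbf z$ and define the normalized quality gain

$$q:=\frac{f(\mathbf y+\sigma\mathrm e^{\tau\xi}\mathbf z)-f(\mathbf y)-\frac12\sigma^2N\langle h''\rangle}{\sigma G}.$$

Since $h''$ and $h'''$ are bounded and $\frac1N\sum_ih''(y_i)(z_i^2-1)\approx0$, Taylor's formula yields

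$$q\approx Z,\qquad \mathbf e\cdot\nabla_{\mathbf z}q\approx1,\qquad \sqrt N\,\partial_{z_i}q\approx\sqrt Ne_i,\qquad \tau^{-1}\partial_\xi q\approx Z+\frac{\sigma N\langle h''\rangle}G.\tag{10}$$

Ties have probability zero. Thus an offspring with value $q$ is selected with probability $\Pi(P_Q(q))$, where $P_Q$ is the distribution function of $q$. Up to a negligible error, $P_Q$ may be replaced by

$$\tilde P_Q(x):=\Pr\big[q\le x,\ \|\mathbf z\|\le2\sqrt N,\ |\xi|\le\ell\big].$$

On the convex set given by the last two conditions one has $\mathbf e\cdot\nabla_{\mathbf z}q\ge1/2$. Conditioning on $\xi$ and on the part of $\mathbf z$ orthogonal to $\mathbf e$ shows that $\tilde P_Q$ is $1$-Lipschitz. Hence $w:=\Pi\circ\tilde P_Q$ has a bounded derivative, and $w(q)\approx w_0(Z)$ by (10).

Gaussian integration by parts in the direction $\mathbf e$ gives

$$\mathrm E[Zw(q)]=\mathrm E[w'(q)\,\mathbf e\cdot\nabla_{\mathbf z}q],\qquad \mathrm E[(Z^2-1)w(q)]=\mathrm E[Zw'(q)\,\mathbf e\cdot\nabla_{\mathbf z}q].$$

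By (6) and (10), it follows that $\frac\lambda\mu\mathrm E[w'(q)]\approx-c_*$ and $\frac\lambda\mu\mathrm E[Zw'(q)]\approx e_*$. Let a bar denote the mean over the selected offspring. Integration by parts in $z_i$ and in $\xi$ now gives

$$\frac{\sqrt N}\sigma\mathrm E[\Delta y_i]\approx\frac\lambda\mu\mathrm E\big[\mathrm e^{\tau\xi}w'(q)\sqrt N\partial_{z_i}q\big]\approx-c_*\sqrt Ne_i,$$

$$\frac1\tau\mathrm E[\bar\xi]\approx\frac\lambda\mu\mathrm E\big[w'(q)\tau^{-1}\partial_\xi q\big]\approx e_*-\Gamma\frac{\langle h''\rangle}r.$$

Except with probability $N^{-1/2+o(1)}$, the ranking by $q_l$ agrees with the ranking by $Z_l-e_iz_{l,i}$. The latter is independent of all $\xi_l$ and $z_{l,i}$. By Hölder's inequality, $\mathrm E[(\Delta y_i)^2]/\sigma^2\approx1/\mu$, $\mathrm E[\bar\xi^{\,2}]\approx1/\mu$, and $\mathrm E[\overline{\xi^2}]\approx1$. Finally,

$$\Delta X=\tau\bar\xi+\tfrac12\tau^2\big(\overline{\xi^2}-\bar\xi^{\,2}\big)+O\big(\tau^3\max_l|\xi_l|^3\big).$$

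Inserting (5) and (7) completes the proof. □

On the sphere, (9) is the logarithmic form of the known self-adaptation response [2, 9].

From now on, a generation in which some $|\xi_l|$ or $|z_{l,i}|$ exceeds $\ell$ is taken to leave the state unchanged. This alters the run with negligible probability and preserves Proposition 1. It ensures $|\Delta y_i|=\tilde O(sN^{-1/2})$ and $|\Delta X|\le\tau\ell$.

For a smooth test function $\phi(y,s)$, let $M(y,s)$ be the supremum of $|s^j\partial_y^j\partial_X^k\phi|$ over $1\le j+k\le3$ and over the neighborhood $|y'-y|\le sN^{-1/3}$, $|X'-X|\le N^{-1/3}$. In the Taylor expansion of $\mathrm E[\Delta\phi]$, all terms containing $\Delta X$ are $\tilde O(\tau N^{-1/2}M)$, and $\tau\sqrt N\le N^{-5\nu}$. Therefore, in admissible states,

$$\mathrm E[\Delta\phi(y_i,s)]=\frac\Gamma N\big(\mathcal L\phi+O(N^{-3\nu}M)\big)(y_i,s),\qquad \mathcal L\phi:=\frac1r\big(-h'\partial_y\phi+T\partial_y^2\phi\big).\tag{11}$$

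Up to the factor $1/r$, this is the Langevin generator at temperature $T$.

## 3. Evolution equations and component equipartition

Time will also be measured in *sweeps*, $t:=\Gamma g/N$, with the state held constant between generations. The following evolution equations include the fluctuations. They hold for all time windows simultaneously, so a window may be chosen depending on the whole run.

**Lemma 2.** *Let polynomially many test functions and $\eta\in(0,\nu]$ be given. Except with negligible probability, the following holds for each of them and for each window $[t_1,t_2)$ of admissible states.*

*(a) If $t_2-t_1\le\ell$ and $\max_iM(y_i,s)\le N^{2\nu}$ in the window, then*

$$\langle\phi\rangle\big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\langle\mathcal L\phi\rangle\,\mathrm dt+o(1).$$

*(b) If $\phi$ does not depend on $s$ and $M=\tilde O(1)$, then*

$$\langle\phi\rangle\big|_{t_1}^{t_2}=\int_{t_1}^{t_2}\Big(\langle\mathcal L\phi\rangle+O\big(N^{-\eta/2}\langle M\rangle\big)\Big)\mathrm dt+O(N^{-1+\eta}).$$

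**Proof.** The part of $\Delta\langle\phi\rangle$ that is linear in $\Delta\mathbf y$ is bounded by $2\max_l|\frac\sigma N\sum_i\partial_y\phi(y_i,s)z_{l,i}|$. These sums are normal with standard deviation $O(\langle M^2\rangle^{1/2}/N)$. The remainder is $\tilde O(N^{-1}+\tau)\langle M\rangle$. Thus, except with negligible probability,

$$|\Delta\langle\phi\rangle|\le\Xi:=\ell^C(N^{-1}+\tau)\langle M^2\rangle^{1/2},$$

where $\tau$ can be omitted in case (b). Replacing larger increments by zero changes their mean by a negligible multiple of $\langle M\rangle$.

By Hoeffding's lemma and Markov's inequality, for each fixed window and $\theta>0$ the centered increments sum to at most $\ell^2/\theta+\theta\sum\Xi^2$ in absolute value, except with probability $2\mathrm e^{-\ell^2}$. In case (a), $\sum\Xi^2=\tilde O(N^{-6\nu})$, and one takes $\theta=N^{3\nu}$. In case (b), $\sum\Xi^2=\tilde O(N^{-1})\int\langle M\rangle\,\mathrm dt$, and one takes $\theta=N^{1-3\eta/4}$. Equation (11) and a union bound finish the proof. □

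The integrand in Lemma 2 will be called the *drift* of $\langle\phi\rangle$. Part (a) implies a barrier principle. If the drift is at most $-c$ whenever $\langle\phi\rangle$ lies in a fixed interval, then $\langle\phi\rangle$ cannot cross this interval upwards, because it decreases over every full sweep and gains only $o(1)$ over less than a sweep. The same holds with signs reversed.

Let $\hat y_0=0,\hat y_1,\dots$ be the finitely many local minimizers of $h$, in order of nondecreasing value. Put $\kappa_k:=h''(\hat y_k)$, and let $d(y)$ be the distance from $y$ to the nearest local minimizer. Let $p_k$ be the fraction of components whose nearest minimizer is $\hat y_k$.

Choose a smooth weight $m>0$, equal to one outside a compact set, such that $mh'$ integrates to zero between neighboring local minimizers. Then $V(y):=\int_0^ymh'$ satisfies $V\asymp d^2$. Near the local maximizers $V''\le-c$, and elsewhere $h'^2\ge cV$. Consequently, for every $T>0$,

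$$-\tfrac12mh'^2+TV''\le-cT\qquad\text{wherever }V\ge CT.$$

For $\omega_b:=\exp(V/(bs^2))$ one computes

$$\mathcal L\omega_b=\frac{\omega_b}{bT}\Big(-mh'^2\Big(1-\frac{mr}b\Big)+TV''\Big).$$

If $b\ge2r\max m$, then $\omega_b$ is bounded on $\{V\le CT\}$. Hence there are $c_1>0$ and $C_1\ge2$, depending only on $h$, with

$$\mathcal L\omega_b\le-\frac{c_1}b(\omega_b-C_1)\qquad\text{for }b\ge2r\max m.\tag{12}$$

A state is called *regular* if

$$\max_i\omega_b(y_i,s)\le N^\nu,\qquad \langle\omega_b\rangle\le C_1+3,\qquad r\ge r_0,\qquad s\le\ell.\tag{13}$$

Since $h'^2\le CV$, the second condition and Jensen's inequality give $r\le r_1:=\sqrt{C_2b}$, with $C_2$ depending only on $h$. Put $p:=(K+2)/\nu$. Fix $b$ so large that $b/p\ge2r_1\max m$ and that $\langle\omega_{b/p}\rangle\le2$ initially, which is possible by (4). Regular states are admissible and satisfy

$$\max_id(y_i)\le Cs\sqrt\ell,\qquad \langle d^j\rangle\le C(j)s^j,\qquad \langle\mathbf 1_{d\ge x}\rangle\le C\mathrm e^{-cx^2/s^2}.\tag{14}$$

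This is a form of the component equipartition assumed in [10]. Let $g_*$ be the first irregular generation, or the last generation if there is none.

**Proposition 2.** *If $r_0$ is small enough, then whp the first three conditions in (13) hold for all $g\le g_*$. Moreover, whp,*

$$X\text{ changes by }o(1)\text{ within any }N^a\ell^{-6}\text{ generations up to }g_*.\tag{15}$$

**Proof.** Statement (15) follows from (9), $|\Delta X|\le\tau\ell$, and Azuma's inequality.

In regular states the function $\phi=\omega_{b/p}=\omega_b^p$ has $M=\tilde O(\phi)$. By (11) and (12), $\mathrm E[\Delta\phi(y_i,s)]\le C/N$. Its expectation at generation $g_*$ is therefore $O(N^K)$. By Markov's inequality, the first condition fails there with probability $O(N^{K+1-p\nu})=o(1)$.

For $\phi=\omega_b$ one has $M\le N^{2\nu}$. The second condition follows from (12) and the barrier principle.

For the third condition, first consider $v:=\langle y^2\rangle/s^2$ while $s\ge1$. Here $M=\tilde O(1)$, and by the Cauchy–Schwarz inequality the drift is

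$$2-\frac{2\langle yh'\rangle}{rs^2}\ge2-2\sqrt v,$$

which is at least one for $v\le1/4$. Let $s_0$ be a large constant. By (4) and (15), any time with $s\ge s_0$ is preceded by a full sweep with $s\ge1$. At such a time $v\ge1/5$, and (H1) gives $r\ge2\sqrt v-C/s_0\ge1/2$. The constant $s_0$ does not depend on $r_0$.

It remains to consider $s\le s_0$. By (H1) and (H2), $h''^2+h'h'''\ge c-Ch'^2$. The test function $h'^2/s^2$ has $M=\tilde O(1)$, and the drift of its average $r^2$ is

$$-\frac{2\langle h'^2h''\rangle}{rs^2}+2\langle h''^2+h'h'''\rangle\ge2c-Cr-Cr^2s_0^2.$$

Choose $r_0<1/4$ such that this is at least $c$ for $r\le2r_0$, and such that $r>2r_0$ initially. The barrier principle completes the proof. □

## 4. Dynamics of the mutation strength

By (9), the mean change of $X$ is governed by $\langle h''\rangle/r$. This ratio is now shown to settle at one for small $s$ and, on average, for large $s$.

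**Proposition 3.** *For each $\varepsilon>0$ there are constants $W$ and $s_1>1$ such that whp, before $g_*$:*

*(a) $|r-\langle h''\rangle|\le\varepsilon$ whenever $s\le1/s_1$;*

*(b) the mean of $\langle h''\rangle/r$ over any $W$ consecutive sweeps with $s\ge s_1$ is within $\varepsilon$ of one.*

**Proof.** (a) Take smooth cutoff functions $\chi_k$ with disjoint compact supports, equal to one near $\hat y_k$, and put $v_k:=\langle\chi_kh'^2\rangle/s^2$. For $s\le1$ one has $\mathcal L\chi_k=O(d)$ and

$$\mathcal L\frac{\chi_kh'^2}{s^2}=2\kappa_k\Big(\kappa_k\chi_k-\frac{\chi_kh'^2}{rs^2}\Big)+O\Big(d+\frac{d^3}{s^2}\Big).$$

By (14) the error terms have average $O(s)$. Also, up to $O(s)$,

$$\langle\chi_k\rangle=p_k,\qquad r^2=\sum_kv_k,\qquad \langle h''\rangle=\bar\kappa:=\sum_k\kappa_kp_k.$$

Lemma 2(a) applies to these test functions. On a window of fixed length, and up to errors $O(s)+o(1)$, the $p_k$ are therefore constant and the $v_k$ obey the integrated form of

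$$\dot v_k=2\kappa_k(\kappa_kp_k-v_k/r).$$

Suppose $r\le R$ during $W'$ sweeps. Gronwall's inequality gives $v_k\le\kappa_kp_kR+C\mathrm e^{-cW'}$ at their end, and hence $r^2\le\bar\kappa R+C\mathrm e^{-cW'}$, up to the same errors. In the same way, $r\ge R$ leads to $r^2\ge\bar\kappa R-C\mathrm e^{-cW'}$.

The iterates of $R\mapsto\sqrt{\bar\kappa R}$ started at $r_0$ and $r_1$ converge to $\bar\kappa$, uniformly in $(p_k)$. Fix sufficiently many iterations, then a large $W'$, and then a large $s_1$. By (4) and (15), every time with $s\le1/s_1$ is preceded by the required number of sweeps with $s\le2/s_1$. This proves (a).

(b) The drift of $v:=\langle h\rangle/s^2$ is $\langle h''\rangle-r$, and (H1) gives $r=2\sqrt v+O(1/s)$. By Lemma 2(a) and the chain rule, the change of $\sqrt v$ over $W$ sweeps is

$$\int\big(\langle h''\rangle/r-1\big)\,\mathrm dt+O(W/s_1)+o(1).$$

Since $v$ is bounded, the claim follows for large $W$ and $s_1$. □

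Proposition 3 gives no information for intermediate $s$. None is needed, because the random fluctuations of self-adaptation carry $s$ through this range.

**Proposition 4.** *Whp all states of the run are regular. There is $c>0$ such that, for every stopping time $g_1$ and every $x\ge1$, with probability at least $1-\mathrm e^{-cx}-o(1)$,*

$$X^{(g)}\le X^{(g_1)}+x-c\tau^2(g-g_1)\qquad\text{for all }g_1\le g\le N^K.\tag{16}$$

**Proof.** Apply Proposition 3 with a small $\varepsilon$. Choose a smooth concave function $F$ with bounded derivatives and $F'\ge1$, such that $F''=-LF'$ for $|X|\le1+\ln s_1$. Here $L$ is a large constant. By (9),

$$\mathrm E[\Delta F(X)]=\tau^2\Big[F'(X)\Big(-\beta+\Gamma\Big(1-\frac{\langle h''\rangle}r\Big)\Big)+\frac{F''(X)}{2\mu}+o(1)\Big].$$

Over $W$ sweeps, $X$ changes by $o(1)$. If $|X|\ge\ln s_1$ throughout these sweeps, the mean of the bracket is at most $-\beta/2$ by Proposition 3. Otherwise this holds by the choice of $L$. An incomplete block of sweeps contributes $O(\tau^2N)=o(1)$. Thus whp, for all $g_1\le g\le g_*$,

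$$F(X^{(g)})-F(X^{(g_1)})\le-\tfrac12\beta\tau^2(g-g_1)+\mathcal M_g-\mathcal M_{g_1}+o(1),$$

where $\mathcal M$ is the martingale part of $F(X)$, stopped at $g_*$.

The increments of $\mathcal M$ are $\tilde O(\tau)$ with conditional variance $O(\tau^2)$. Therefore $\exp(\theta(\mathcal M_g-\beta\tau^2g/4))$ is a supermartingale for a small constant $\theta>0$. The maximal inequality and $1\le F'\le C$ give (16) up to $g_*$.

Taking $g_1=0$ and $x=\frac12\ln\ell$ shows that whp $s<\ell$ at generation $g_*$. Together with Proposition 2, no irregular state occurs. □

Put $u:=\kappa_0s^2\ell$. By (14) there is a constant $u_{\mathrm f}>0$ such that no component changes its nearest minimizer while the states are regular and $u\le u_{\mathrm f}$. The run is then called *frozen*.

**Theorem 1.** *Assume (H1)–(H3), (3), and (4), and let $\varepsilon>0$. Whp, for all $N^a\ln N\le g\le N^K$,*

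$$\mathrm e^{-(\beta+\varepsilon)\tau^2g}\le\frac{\|\mathbf y^{(g)}-\mathbf y^\dagger\|}{\sqrt N}\le\mathrm e^{-(\beta-\varepsilon)\tau^2g}.\tag{17}$$

**Proof.** By (16), for any constant $s_1$, whp $s\le1/s_1$ for all $\tau^2g\ge C\ln\ell$. For large $s_1$, Proposition 3(a) and (9) then give $|\mathrm E[\Delta X]+\beta\tau^2|\le\varepsilon\tau^2/4$. The earlier mean changes sum to $O(\ln\ell)$. By the supermartingale argument above, whp the martingale part of $X$ is bounded in absolute value by $\varepsilon\tau^2g/4+\sqrt\ell$ for all $g$. Hence

$$|X^{(g)}+\beta\tau^2g|\le\tfrac34\varepsilon\tau^2g\qquad\text{for }\tau^2g\ge\ell.$$

At these times the run is frozen, so $\|\mathbf y^{(g)}-\mathbf y^\dagger\|^2=N\langle d^2\rangle$. Finally, $\langle d^2\rangle\asymp s^2$ by (14), $|h'|\le Cd$, and $r\ge r_0$. □

## 5. Transitions between local attractors

It remains to identify $\mathbf y^\dagger$. The test functions used for this purpose are variants of the classical scale function $\int\mathrm e^{h/T}$ of a one-dimensional diffusion. A small tilt makes them insensitive to errors in the temperature.

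Fix an interval $[x_1,x_2]$, constants $0<\delta'\le\delta$ with $\delta$ small, and $B\ge1$. Let $H:=\max_{[x_1,x_2]}h$. For either sign, choose a smooth function $\psi_\pm(y)=h(y)\pm\delta y-P(y)$ with bounded derivatives, such that:

- $P=0$ on $[x_1,x_2]$;
- on the two adjacent margins of width $\delta'$, $P$ is nondecreasing away from the interval;
- beyond the margins, $\psi_\pm(y)\le-B-|y|$.

For a reference temperature $\Theta$ in the grid $\{1/j: j\in\mathbb N,\ \ell^{1/3}\le j\le\ell^3\}$, define

$$S_\pm(y):=\frac1{\mathcal Z}\int_{-\infty}^y\mathrm e^{\psi_\pm/\Theta},\qquad \mathcal Z:=\int_{\mathbb R}\mathrm e^{\psi_\pm/\Theta}.\tag{18}$$

From here on, constants multiplying $\delta$ in exponents do not depend on $\delta$, $\delta'$, or $B$.

**Lemma 3.** *One has $\mathcal Z=\mathrm e^{(H+O(\delta))/\Theta}$ and $M=\tilde O(S_\pm')=\tilde O(1)$. There is $C_0$, depending only on $h$ and a bound on $|x_1|,|x_2|$, such that in admissible states with $|T/\Theta-1|\le\delta/C_0$,*

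$$\mathcal LS_-\le-cS_-'+\mathrm e^{(h(x_1)-H+C\delta)/\Theta},\tag{19}$$

$$\mathcal LS_+\ge cS_+'-\mathrm e^{(h(x_2)-H+C\delta)/\Theta}\,\mathbf 1_{y\ge x_2}-\mathrm e^{-B/\Theta}.\tag{20}$$

**Proof.** Since $\psi_\pm$ is Lipschitz,

$$c\,\Theta\,\mathrm e^{\max\psi_\pm/\Theta}\le\mathcal Z\le C\mathrm e^{\max\psi_\pm/\Theta}.$$

Each further differentiation of $S_\pm'$ costs a factor $O(1/\Theta)$. This gives the first assertions.

Next, $r\mathcal LS_\pm=(\frac T\Theta\psi_\pm'-h')S_\pm'$. On $[x_1,x_2+\delta']$ one has $\psi_-'\le h'-\delta$, so the bracket is at most $-\delta/2$. On the left margin the bracket is bounded and $\psi_-\le h(x_1)+C\delta$. Beyond the margins the bracket is $O(1+|y|)$, while $S_-'\le\mathrm e^{-(B+|y|)/\Theta}/\mathcal Z$. Constant factors are absorbed because $\Theta\to0$. This proves (19). For (20), the roles of the two margins are exchanged. □

The error terms proportional to $M$ in (11) and in Lemma 2(b) are $o(S_\pm')$. They are absorbed by the terms $cS_\pm'$ and will not be mentioned again.

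By Proposition 3(a), for small $s$ the temperature is close to $s^2\sum_k\kappa_kp_k$. It therefore depends on the distribution of the components over the attractors, which in turn depends on the temperature. The next result resolves this feedback.

**Proposition 5.** *Let $\varepsilon>0$. Whp, $p_0\ge1-\varepsilon$ and $|r-\kappa_0|\le\varepsilon$ hold from the first generation with $s\le\ell^{-1/3}$ to the first with $s\le\ell^{-1}$.*

**Proof.** Consider the longer period that starts when $s\le\ell^{-1/4}$ for the first time. By (16), whp it ends before generation $N^a\ell$, and $s\le\ell^{-1/5}$ throughout. Fix a small $\delta$ and put $\zeta:=\exp(-\ell^{1/4})$. By (14), at most a fraction $\zeta$ of the components have $d\ge\delta$. In particular, each $p_k$ changes by at most $\zeta$ per generation.

Divide the period into stages. A new stage begins at each tick of a clock with period $\lfloor N^a\ell^{-6}\rfloor$. A new stage also begins whenever some $p_k$, $k\ge1$, has changed by $\varepsilon'$ within the current stage. If the constant $\varepsilon'$ is small, then (15) and Proposition 3(a) show that each stage has one grid temperature $\Theta$ for which Lemma 3 applies throughout.

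Fix a stage and $k\ge1$. Let $x_1$ be the nearest minimizer to the left of $\hat y_k$ with a strictly smaller value, and take $S_-$ for the interval $[x_1,\hat y_k+\delta]$. Make the mirror-image construction on the right. If there is no lower minimizer on one side, use the constant one for that side. Let $\phi_k$ be the sum of the two functions minus one, so that $|\phi_k|\le1$.

Up to $O(\zeta)$, the function $\phi_k$ is constant within distance $\delta$ of each minimizer. Its value is one at $\hat y_k$ and, by (H3), zero at all $\hat y_j$ with $j<k$. Thus

$$\langle\phi_k\rangle=p_k+\sum_{j>k}\phi_k(\hat y_j)p_j+O(\zeta).\tag{21}$$

Furthermore, $\langle S_-'\rangle\ge(p_k-\zeta)\mathrm e^{(h(\hat y_k)-H-C\delta)/\Theta}$ and $h(x_1)<h(\hat y_k)$. Lemma 2(b) and (19) therefore give, within the stage,

$$\langle\phi_k\rangle\big|_{t_1}^{t_2}\le-\Lambda_k\int_{t_1}^{t_2}(p_k-2\zeta)\,\mathrm dt+\zeta,\tag{22}$$

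with a rate $\Lambda_k\ge\mathrm e^{-C/\Theta}$.

Consider any subinterval of the stage, and let $\mathrm{osc}_k$ be the oscillation of $p_k$ on it. Apply (21) and (22) to the windows on which $p_k\ge2\zeta$. This shows that the largest increase of $p_k$ between two times is at most $\sum_{j>k}\mathrm{osc}_j+C\zeta$. The net change of any function is at most twice its largest increase minus its oscillation. For $U:=\sum_{k\ge1}4^kp_k$, the net change is consequently at most

$$\sum_{k\ge1}4^k\Big(2\sum_{j>k}\mathrm{osc}_j-\mathrm{osc}_k\Big)+C\zeta\le-\sum_{k\ge1}\mathrm{osc}_k+C\zeta.$$

Only $O(\ell^7)$ stages are ended by the clock. Every stage ended by a change of some $p_k$ lowers the bounded quantity $U$ by at least $\varepsilon'/2$, so there are $O(1)$ of those. Hence $U$ never increases by more than $O(\ell^7\zeta)=o(1)$.

The first clock period thus contains a stage of at least $cN^{a-1}\ell^{-6}$ sweeps. In this stage $\Lambda_k\ge\mathrm e^{-C\sqrt\ell}$, so by (22) the time average of $U$ is $o(1)$. It follows that $U=o(1)$ from the end of the first clock period onwards. By (15), $s$ has not yet reached $\ell^{-1/3}$ at that time. Proposition 3(a) gives the claim on $r$. □

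## 6. Success probability and residual fitness

Proposition 5 still allows $o(N)$ components in wrong attractors. Their number is decided at temperatures of order $1/\ln N$.

**Theorem 2.** *Assume (H1)–(H3), (3), and (4), and let $\gamma$ be given by (2).*

*(a) If $a>\gamma$, then $P_S\to1$.*

*(b) If $1<a<\gamma$, then $P_S\to0$. More precisely, for every $\varepsilon>0$, whp*

$$N^{\frac{\gamma-a}{\gamma-1}-\varepsilon}\le f(\mathbf y^\dagger)\le N^{\frac{\gamma-a}{\gamma-1}+\varepsilon}.\tag{23}$$

**Proof.** Put $\rho:=(a-1)/(\gamma-1)$, so that the exponent in (23) is $1-\rho$. Up to constant factors, $f(\mathbf y^\dagger)$ is the number of nonzero components of $\mathbf y^\dagger$.

*Step 1: The critical phase.* Fix a failure probability $\varepsilon_0>0$. Choose $u_{\mathrm{in}}$ with

$$\sup(\bar h-h)/u_{\mathrm{in}}\le(a-1)/2,\tag{24}$$

and let $g_0$ be the first generation with $u\le u_{\mathrm{in}}$. The freezing level $u_{\mathrm f}$ is taken as small as required below, depending only on the fixed parameters.

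By (16), there is a constant $L_0$ such that $u\le u_{\mathrm f}$ from generation $g_0+L_0N^a$ onwards, except with probability $\varepsilon_0+o(1)$. The generations from $g_0$ to $g_0+L_0N^a$ form the *critical phase*. By (9) and Doob's inequality, $u$ stays in a fixed interval $[u_-,u_+]\subset(0,\infty)$ during this phase, except with probability $\varepsilon_0+o(1)$. Then (14) gives $|y_i|\le Y$ for a constant $Y$. The constants $C$ below may depend on these choices.

Now choose a small $\delta$, and divide the critical phase into $J\ge2$ stages of equal length. Since $\mathrm E[(\Delta X)^4]=O(\tau^4)$, Burkholder's inequality and (9) show that $X$ oscillates by more than $\delta/(4C_0)$ in a given stage with probability $O(J^{-2})$. Fix $J$ so large that the sum of these probabilities is below $\varepsilon_0$. Each stage has order $N^{a-1}$ sweeps.

Let $\Theta_j=:u_j/\ell$ be the grid temperature nearest to $u/\ell$ at the start of stage $j$. Then $\mathrm e^{x/\Theta_j}=N^{x/u_j}$ and $u_{j+1}/u_j=1+O(\delta)$. By Proposition 5, one has $p_0\ge1/2$ and $|T/\Theta_j-1|\le\delta/C_0$ throughout stage $j$.

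Stop the run as soon as regularity or any of the properties just listed fails. This happens with probability at most $3\varepsilon_0+o(1)$. Since $\varepsilon_0$ is arbitrary, it suffices to consider runs that are not stopped.

*Step 2: Upper bound.* In stage $j$, take $\mathcal ZS_-$ for the interval $[0,Y]$, add its counterpart for $[-Y,0]$, and add one. Call the result $\phi_j$. On $[-Y,Y]$, Eqs. (18), (19), and (11) give

$$\phi_j=N^{\bar h/u_j+O(\delta)},\qquad \mathrm E[\Delta\phi_j(y_i)]\le\frac\Gamma N\Big(-N^{h(y_i)/u_j-C\delta}+N^{C\delta}\Big).\tag{25}$$

Let $L:=\gamma\rho-\sqrt\delta$. Call component $i$ *lost* once $\bar h(y_i)>Lu_j$ in some stage $j\ge2$. Before that, the inequality $h\ge\bar h/\gamma$ implies

$$\frac{\bar h(y_i)-h(y_i)}{u_j}\le\Big(1-\frac1\gamma\Big)L=a-1-\Big(1-\frac1\gamma\Big)\sqrt\delta=:a'.$$

In the first stage the same bound follows from (24). As long as the component is not lost and the run is not stopped, (25) therefore yields

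$$\mathrm E[\Delta\phi_j(y_i)]\le\frac\Gamma N\Big(-N^{-a'-C\delta}\phi_j(y_i)+N^{C\delta}\Big).\tag{26}$$

For small $\delta$, the length of a stage exceeds the relaxation time of $N^{a'+C\delta}$ sweeps by a positive power of $N$. Moreover, $\phi_j$ is polynomially bounded. Iterating (26) shows that, at the end of stage $j$,

$$\mathrm E\big[\phi_j(y_i)\,\mathbf 1_{\text{not lost, not stopped}}\big]\le N^{a'+C\delta}\le N^{a-1}.$$

Passing to $\phi_{j+1}$ costs a factor $N^{C\delta}$. By (26) and optional stopping, the expectation of $\phi_{j+1}(y_i)$ on the event that the component is first lost in stage $j+1$, taken at the time of loss, is at most $N^{a-1+C\delta}$. At that time $\phi_{j+1}(y_i)\ge N^{L-C\delta}$. Since $a-1-\gamma\rho=-\rho$, summing over the stages gives

$$\Pr[\text{component }i\text{ is lost before the run is stopped}]\le JN^{-\rho+\sqrt\delta+C\delta}.$$

A component that is not lost ends the critical phase with $\bar h(y_i)\le2\gamma\rho u_{\mathrm f}$. For small $u_{\mathrm f}$, it is therefore frozen at the minimizer $0$. The expected number of other components in runs that are not stopped is $O(N^{1-\rho+\sqrt\delta+C\delta})$. Markov's inequality gives the upper bound in (23). It also gives (a), because $\rho>1$ in that case.

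*Step 3: Lower bound.* Let $\rho<1$, and use Lemma 2(b) with $\eta<(1-\rho)/2$. After a reflection if necessary, $\gamma$ is attained at a positive point. Let $\hat y$ be the smallest such point, and put $h_*:=h(\hat y)$ and $H_*:=\bar h(\hat y)=\gamma h_*$. Let $x_*$ be the last point of $(0,\hat y)$ with $h=H_*$. It is a local maximizer, and the minimality of $\hat y$ implies

$$D:=\max_{[0,x_*]}(\bar h-h)<H_*-h_*.\tag{27}$$

For $0\le j\le J$, put $b_j:=x_*+\sqrt\delta+\delta(1-j/J)$, so that $h(b_j)=H_*-O(\delta)$. Let $n_j(t)$ be the fraction of components with $y_i\ge b_j$. Choose $B>H_*+1$ so large that $\mathrm e^{-B/\Theta_j}\le N^{-a-1}$ for all $j$. For suitable constants $C_3$ and $C_4$, define

$$W_j:=N^{(H_*-h_*)/u_j-C_3\delta},\qquad \bar n_j:=N^{-h_*/u_j-C_4\delta}.$$

These are, roughly, the escape time from $\hat y$ and its equilibrium occupation. If stage $j$ has at least $W_j$ sweeps, then $(H_*-h_*)/u_j\le a-1+C\delta$, and hence

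$$\bar n_j\ge N^{-\rho-C\delta}\gg N^{-1+\eta}.\tag{28}$$

Two claims about stage $j$ are needed.

*Retention. If $0\le t_2-t_1\le W_j$, then $n_j(t_2)\ge c\,n_{j-1}(t_1)/\ell-O(N^{-1+\eta})$.*

Take $S_+$ for $[b_{j-1},\hat y]$ with margin $\delta'=\delta/J$. For small $\delta$, the function $h+\delta y$ attains its maximum over $[b_{j-1},\hat y+\delta]$ at the left end. Thus $\psi_+$ has a global maximizer at or to the left of $b_{j-1}$, and $S_+(b_{j-1})\ge c\Theta_j$. It follows that

$$c\,n_{j-1}/\ell\le\langle S_+\rangle\le n_j+N^{-1}.$$

By (20), the drift of $\langle S_+\rangle$ is at least $-\langle S_+\rangle/(2W_j)-N^{-a-1}$ if $C_3$ is large. Apply Lemma 2(b) from the time at which $\langle S_+\rangle$ is largest in $[t_1,t_2]$. At least half of this value remains at $t_2$, up to $O(N^{-1+\eta})$. This proves the claim.

*Influx. Every window of $W_j$ sweeps within the stage contains a time with $n_{j-1}\ge\bar n_j$.*

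Suppose not, and take $S_+$ for $[-\delta,\hat y]$. At least a third of the components lie in $[-\delta,\delta]$, so

$$\langle S_+'\rangle\ge N^{-H_*/u_j-C\delta}.\tag{29}$$

For large $C_4$, the negative terms in (20) are on average of smaller order than this. The drift of $\langle S_+\rangle$ is then at least $c\langle S_+'\rangle$. By (28) and (29), again for large $C_4$, one has $\langle S_+\rangle\ge4\bar n_j$ throughout the second half of the window.

On $[-\delta,b_{j-1}]$ one has $S_+\le N^{D/u_j+C\delta}S_+'$. To the left of this interval $S_+\le\bar n_j$, and the fraction of components to its right is below $\bar n_j$. In the second half of the window, therefore,

$$\langle S_+'\rangle\ge\tfrac12N^{-D/u_j-C\delta}\langle S_+\rangle.$$

Hence $\langle S_+\rangle$ doubles every $N^{D/u_j+C\delta}$ sweeps. By (27), the window leaves time for $N^c$ doublings. This contradicts $S_+\le1$ and proves the claim.

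By induction, $n_j\ge N^{-\rho-C\delta}\ell^{-2j}$ holds at the end of stage $j$. If the stage has at least $W_j$ sweeps, apply influx to its last $W_j$ sweeps, followed by retention and (28). By (24), this covers the first stage. If the stage is shorter, apply retention to the whole stage.

At the end of the critical phase, at least $N^{1-\rho-C\delta}$ components thus lie beyond $x_*$. For small $u_{\mathrm f}$, they are frozen at nonzero minimizers by (14). This proves the lower bound in (23). □

Theorems 1 and 2 combine to give the following statement.

**Runtime of the self-adaptive ES.** *Assume (H1)–(H3), (3), and (4) with $a>\gamma$. Let $0<\epsilon<1$ with $\ln(1/\epsilon)$ at most polynomial in $N$. Whp, Algorithm 1 comes within distance $\epsilon$ of the global optimizer after $O(N^a\ln(N/\epsilon))$ function evaluations.*

For example, on the Rastrigin function with $A=1$ and $\alpha=2\pi$, the $(1,2)$-ES succeeds whp for $\tau=N^{-1.2}$ and fails whp for $\tau=N^{-1.18}$.

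## 7. Conclusion and outlook

For a fixed population and slow self-adaptation, the limit of the success probability has been determined on both sides of the threshold $a=\gamma$, together with the convergence rate and the exponent of the residual fitness. Approximate normality of the quality gain and component equipartition were derived from the algorithm, and the fluctuations were retained. The fluctuations are essential, since the diffusion behind the loss term $\sigma^2/\mu$ is what moves components across the barriers.

On the functions (1), an ES thus needs neither a growing population nor a favorable global structure to find the optimizer in polynomial time. The exponent can be large, as the case $A=10$ shows, and the results are asymptotic. No practical advantage over large populations is claimed.

Several cases remain open. The customary choice $\tau\propto N^{-1/2}$ corresponds to $a=1$ and is not covered, because $\sigma$ and the components then evolve on the same time scale. The behavior of $P_S$ at $a=\gamma$ is also not determined. Further natural steps are cumulative step-size adaptation, interacting components, and populations growing with $N$. For sufficiently large populations the mutations smooth the barriers of $h$, so an analysis of that case should connect the threshold found here with the population sizing models in [11, 14].
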